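# The exponents 1/3 and 2/3 in the affine scaling interior Levenberg–Marquardt method for KKT systems with inactive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling interior Levenberg–Marquardt method solves a Karush–Kuhn–Tucker (KKT) system by minimizing the Fischer–Burmeister merit function over nonnegative multipliers. Its regularization parameter is proportional to the $2q$-th power of the scaled gradient norm. The known order $1+q$ is proved only when all inequality multipliers are positive, and we determine what happens when a constraint is inactive. For smooth data, near a strictly complementary KKT point with a noncritical multiplier, the convergence is sublinear for $q<1/3$, linear for $q=1/3$ and superlinear for $1/3<q<2/3$. In the last range the sharp guaranteed R-order is $\min\{3q,2\sqrt q\}$. No constraint qualification is needed. If the point is also BD-regular and $2/3<q\le1$, there are starting points arbitrarily close to it from which the convergence is only linear.

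## 0 Introduction

Given smooth mappings $F:\mathbb R^n\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R^p$ and $c:\mathbb R^n\to\mathbb R^m$, write $w=(x,y,z)$ and $L(w)=F(x)+\nabla h(x)y-\nabla c(x)z$. The associated KKT system is
$$L(w)=0,\qquad h(x)=0,\qquad c(x)\ge0,\quad z\ge0,\quad z^Tc(x)=0. \tag{0.1}$$
With the Fischer–Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ of [2], put
$$\Phi(w)=\big(L(w),\ h(x),\ (\varphi(c_i(x),z_i))_{i=1}^m\big).$$
Following [3], one can solve (0.1) through the problem
$$\min\ \Psi(w)=\tfrac12\|\Phi(w)\|^2\quad\text{s.t.}\quad z\ge0. \tag{0.2}$$

Wang and Zhu [1] apply an affine scaling Levenberg–Marquardt method to (0.2), and state the local order $1+q$. Their proof of this order uses $z^*>0$. Their nondegeneracy condition also forces $z^*>0$ at a solution, because $\nabla\Psi$ vanishes there. A single inactive constraint therefore places a problem outside that analysis. This paper asks how fast the method converges in that case.

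Earlier work suggests a pessimistic answer. Heinkenschloss, Ulbrich and Ulbrich [5] showed that Newton's method with the scaling of Coleman and Li [4] can lose fast convergence at degenerate solutions. It is restored in [5, 6] by a modified scaling and a projected step, and a projected step is also used for equations in [7]. The fast constrained Levenberg–Marquardt methods in [8, 9] use projections or constrained subproblems. The theory under error bounds in [10, 11] does not cover a scaling matrix that becomes unbounded at the solution.

We show that the method of [1] needs no such modification, provided $q$ lies in a window that does not depend on the problem. Let $N\ne\emptyset$ be the set of inactive constraints, and let $\mu$ be the constant factor in the regularization parameter. Near a strictly complementary KKT point with a noncritical multiplier we obtain the following rates.

| Exponent | Local behaviour of $\Vert\Phi(w^k)\Vert$ |
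|---|---|
| $0<q<1/3$ | asymptotic to an explicit multiple of $k^{-1/(1-3q)}$ |
| $q=1/3$ | linear, with ratio $\mu\lvert N\rvert^{1/3}/(1+\mu\lvert N\rvert^{1/3})$ |
| $1/3<q<2/3$ | Q-superlinear, with R-order between $\min\{3q,2\sqrt q\}$ and $3q$; both bounds are attained |
| $2/3<q\le1$, BD-regular point | at least linear, and only linear from some arbitrarily close starting points |

In particular, the order $1+q$ does not extend to inactive constraints. For the value $q=1/2$ used in the experiments of [1], the sharp guaranteed R-order is $\sqrt2$.

The window comes from the structure of $\Phi$. With regularization parameter $\nu$, the trial value of an inactive multiplier is approximately
$$\frac{z_i}{\nu+z_i}\Big(\nu-\frac{z_i^2}{2c_i(x^*)}\Big).$$
Thus $\nu$ acts as a centering term. It must be small compared with $z_i$, yet exceed the overshoot caused by the curvature of $\varphi$. Its smallest possible size is of order $\|z_N\|^{3q}$, which leads to $1<3q<2$.

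Section 1 recalls the algorithm, and Section 2 analyzes a single step. Section 3 proves the rates. Section 4 contains examples on the sharpness of the results.

## 1 Algorithm

At points with $z>0$ the mapping $\Phi$ is differentiable. Put $H=\Phi'(w)$, $g=H^T\Phi(w)$ and
$$D=\operatorname{diag}(1,\dots,1,z_1^{-1/2},\dots,z_m^{-1/2}),\qquad \sigma=\|D^{-1}g\|,\qquad \nu=\mu\sigma^{2q}.$$
Every inequality multiplier is scaled by its own value, which is the only choice that [1, (1.3)] provides for these components. When $\sigma>0$, the trial step $d=d(w)$ is the minimizer of $\|\Phi+Hd\|^2+\nu\|Dd\|^2$, that is,
$$(H^TH+\nu D^2)d=-g. \tag{1.1}$$
An index $k$ denotes evaluation at $w^k$. The following is the method of [1] with stopping tolerance zero.

**Algorithm 1.1**

*Initialization step.* Fix $\beta\in(0,\frac12)$, $\tau,\theta_l\in(0,1)$, $\mu>0$, $q\in(0,1]$, an integer $M\ge0$, and $w^0$ with $z^0>0$.

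*Main step.*

1. If $\sigma_k=0$, stop. Otherwise compute $d^k$ from (1.1).
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that $z^k+\alpha d_z^k\ge0$ and
$$\Psi(w^k+\alpha d^k)\le\max_{0\le j\le\min\{k,M\}}\Psi(w^{k-j})+\alpha\beta(g^k)^Td^k.$$
3. If $z^k+\alpha_kd_z^k>0$, put $w^{k+1}=w^k+\alpha_kd^k$. Otherwise put $w^{k+1}=w^k+\theta_k\alpha_kd^k$, where $\theta_k\in(\theta_l,1)$ and $1-\theta_k=o(\|d^k\|)$.

We shall always verify the stronger, monotone condition
$$\Psi(w+\alpha d)\le\Psi(w)+\alpha\beta g^Td. \tag{1.2}$$
Hence the convergence results below apply to any sequence that enters the relevant neighbourhood, whatever its history.

## 2 Properties of the trial step

Let $w^*$ solve (0.1). Put $c_i^*=c_i(x^*)$, $A=\{i:c_i^*=0\}$ and $N=\{i:c_i^*>0\}$.

**Assumption A1** Near $x^*$, $F$ is $C^2$ and $h,c$ are $C^3$. Moreover $z_A^*>0$ and $N\ne\emptyset$.

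Then $\Phi$ is $C^2$ near $w^*$. Split $w=(u,v)$ with $u=(x,y,z_A)$ and $v=z_N$. Split $\Phi=(G,\Phi_N)$ accordingly, so that $G$ consists of $L$, $h$ and the components $\varphi_i=\varphi(c_i(x),z_i)$ with $i\in A$. Let $a_i,b_i$ be the two partial derivatives of $\varphi$ at $(c_i(x),z_i)$. We have
$$H=\begin{pmatrix}K&B\\E&\operatorname{diag}(b_N)\end{pmatrix},\qquad 
B=\begin{pmatrix}-\nabla c_N\\0\\0\end{pmatrix},\qquad
K_*:=K(w^*)=\begin{pmatrix}L_x'&\nabla h&-\nabla c_A\\ \nabla h^T&0&0\\-\nabla c_A^T&0&0\end{pmatrix},$$
where the rows of $E$ are $(a_i\nabla c_i^T,0,0)$, $i\in N$.

**Assumption A2** Every vector in $T:=\ker K_*$ has zero $x$-component.

Under A1, this says that the multiplier is noncritical in the sense of [12]. It holds if $L_x'(w^*)$ is positive definite on the common null space of $\nabla h^T$ and $\nabla c_A^T$. This covers strongly monotone $F$ with affine $h$ and concave $c$. The multiplier need not be unique. The point $w^*$ is *BD-regular* when $H(w^*)$ is nonsingular, that is, when $T=\{0\}$.

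Let $P$ be the orthogonal projector onto $T$, and put
$$Q=I-P,\qquad Z=w^*+(T\times\{0\}),\qquad e=\operatorname{dist}(w,Z),\qquad r=\|QG(w)\|.$$
Points of $Z$ near $w^*$ solve (0.1). Let $\bar w$ be the point of $Z$ nearest to $w$.

All estimates are uniform for $w$ sufficiently close to $w^*$. We write $X\lesssim Y$ for $X\le CY$, $X\asymp Y$ for two-sided bounds, and $X\sim Y$ for $X/Y\to1$. Throughout this section A1–A2 hold.

Since $\|x-x^*\|\le e$ and $\|v\|\le e$, direct expansion gives, for $i\in N$,
$$\varphi_i=-z_i+O(z_i^2),\qquad a_i=-(1+O(e))\frac{z_i^2}{2(c_i^*)^2},\qquad b_i=-1+O(|z_i|). \tag{2.1}$$
The first lemma includes the known error bound at noncritical multipliers [12], in the form we need.

**Lemma 2.1** *We have $PB=0$, $EP=0$, and*
$$KP,\ PK=O(e),\qquad PKP,\ PG,\ E=O(e^2), \tag{2.2}$$
$$\|QKQ\eta\|\asymp\|Q\eta\|\asymp\|QK^TQ\eta\|\quad\text{for all }\eta, \tag{2.3}$$
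$$\|\Phi\|\asymp e\asymp r+\|v\|. \tag{2.4}$$

**Proof** By A2, $T=\{(0,\eta,\zeta):\nabla h(x^*)\eta=\nabla c_A(x^*)\zeta\}$. This gives $PB=0$, $EP=0$ and $T\subset\ker K_*^T$. The two kernels have equal dimension, so they coincide. Thus $K_*$ and $K_*^T$ are invertible on $T^\perp$, and (2.3) follows by continuity.

The matrix $K(\bar w)$ differs from $K_*$ only in its upper left block. Hence $K(\bar w)P=PK(\bar w)=0$, which gives the bounds on $KP$ and $PK$. It also gives $PG=O(e^2)$, since $G(\bar w)=0$ and $PG'(\bar w)=0$. The product $PKP$ involves only the lower right block $\operatorname{diag}(0,b_A)$ of $K$, and $b_i=O(c_i(x)^2)=O(e^2)$ for $i\in A$. The bound on $E$ follows from (2.1).

Finally, $QG=QK(\bar w)Q(u-u^*)+B(\bar w)v+O(e^2)$ and $e^2=\|Q(u-u^*)\|^2+\|v\|^2$. With (2.1)–(2.3), this proves (2.4). ∎

From now on $z>0$. Let $W$ be the $u$-block of $D^2$. It is bounded and uniformly positive definite.

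**Lemma 2.2** *We have*
$$\sigma^2=(1+O(\sqrt e))\Big(\|W^{-1/2}K^TQG\|^2+\sum_{i\in N}z_i^3\Big). \tag{2.5}$$
*Consequently*
$$\sigma\asymp r+\|v\|^{3/2},\qquad e^{3q}\lesssim\nu\lesssim e^{2q}. \tag{2.6}$$

**Proof** By (2.1)–(2.2), $g_u=K^TQG+O(e^3)$ and $g_i=z_i+O(r+\|v\|^2)$ for $i\in N$. So $D^{-1}g$ differs from $(W^{-1/2}K^TQG,(z_i^{3/2})_{i\in N})$ by $O(e^{1/2}r+e^{5/2})$. By (2.3)–(2.4), the latter vector has norm $\asymp r+\|v\|^{3/2}\gtrsim e^{3/2}$. Both assertions follow. ∎

The next lemma is the central estimate. The components of $v$ need not be of comparable size. Put
$$\delta=\frac{e^2}{e+\nu},\qquad \rho=(\rho_G,\rho_N)=\Phi+Hd,\qquad \hat z=z+d_z,\qquad \hat c=c+\nabla c^Td_x.$$
Near $w^*$ we have $e^2\le\delta\le e$ and $\nu\delta\le e^2$. Splitting the step along a null space, as we do below, follows the idea of [11].

**Lemma 2.3** *Assume that $q\le2/3$ or that $w^*$ is BD-regular. Then*
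$$\|d\|\lesssim r+\delta\lesssim e,\qquad \|Q\rho_G\|\lesssim\nu e, \tag{2.7}$$
$$\hat z_i=\frac{z_i}{\nu+b_i^2z_i}\Big((1+O(e))\,\nu-(1+O(e))\frac{z_i^2}{2c_i^*}\Big),\qquad i\in N, \tag{2.8}$$
$$r(w+d)\lesssim\nu r+e^2,\qquad e(w+d)\lesssim\nu+e^2. \tag{2.9}$$

**Proof** We first show that $d=O(e)$. Minimality gives $\|\rho\|^2+\nu\|Dd\|^2\le\|\Phi\|^2$, so $\rho$ and $Hd$ are $O(e)$. Moreover $d$ is bounded, because either $\nu\gtrsim e^2$ or $H^{-1}$ is bounded. The second block row of $Hd=O(e)$ now gives $d_v=O(e)$, and the first gives $Qd_u=O(e)$. Therefore
$$P\rho_G=PG+PKQd_u+PKPd_u=O(e^2).$$
The $u$-block of (1.1) reads
$$K^T\rho_G+E^T\rho_N+\nu Wd_u=0. \tag{2.10}$$
Multiplying it by $Q$ and then by $P$, and using Lemma 2.1, we get
$$\|Q\rho_G\|\lesssim\nu\|d_u\|+e^3,\qquad \nu\|PWd_u\|\lesssim e\|\rho_G\|\lesssim e\nu\|d_u\|+e^3. \tag{2.11}$$
If $P\ne0$, then $\nu\gtrsim e^2$ and so $e^3/\nu\lesssim\delta$. Since $PWP$ is uniformly positive definite on $T$, it follows that
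$$\|d_u\|\lesssim\|Qd_u\|+\delta. \tag{2.12}$$
This is trivial if $P=0$. Hence $d=O(e)$.

Next, homogeneity of $\varphi$ gives $\varphi_i=a_ic_i+b_iz_i$, so $\rho_i=a_i\hat c_i+b_i\hat z_i$ for every constraint $i$. For $i\in N$, the corresponding row of (1.1) is $(B^T\rho_G)_i+b_i\rho_i+\nu(\hat z_i-z_i)/z_i=0$. Since $B^TP=0$, we obtain the identity
$$\hat z_i=\frac{z_i}{\nu+b_i^2z_i}\big(\nu-a_ib_i\hat c_i-(B^TQ\rho_G)_i\big). \tag{2.13}$$
If $q\le2/3$, then $e^3\lesssim\nu e$, and (2.11) gives $Q\rho_G=O(\nu e)$. Otherwise $P=0$. In that case (2.11) and (2.13) give $\hat z_N=O(\nu+e^2)$, hence $\rho_N=O(\nu+e^2)$. Then (2.10) and $\nu\gtrsim e^3$ give $\|\rho_G\|\lesssim\nu e+e^4\lesssim\nu e$. In both cases (2.8) follows from (2.13) and (2.1).

Subtracting $z_i$ from (2.8) yields
$$|\hat z_i-z_i|\lesssim ez_i+\frac{z_i^2}{\nu+z_i}\lesssim\delta.$$
From $QKQd_u=Q\rho_G-QG-QKPd_u-Bd_v$ and (2.11) we now get $\|Qd_u\|\lesssim\nu\|d_u\|+r+\delta$. Together with (2.12), this proves (2.7).

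Finally, $G(w+d)=\rho_G+O(e^2)$, so (2.11) gives $r(w+d)\lesssim\nu(r+\delta)+e^2\lesssim\nu r+e^2$. The bound on $e(w+d)$ follows from (2.8) and (2.4), which needs no sign condition on $v$. ∎

**Lemma 2.4** *Under the assumptions of Lemma 2.3, $-g^Td\gtrsim e\delta$, and (1.2) holds for all $\alpha\in(0,1]$.*

**Proof** Put $\mathcal H=H^TH+\nu D^2$ and $\Delta=-g^Td=g^T\mathcal H^{-1}g=d^T\mathcal Hd$. For $\eta=w-\bar w$ we have $H\eta=\Phi+O(e^2)$ and $\|D\eta\|^2\lesssim e$. The Cauchy–Schwarz inequality gives
$$\Delta\ge\frac{(g^T\eta)^2}{\eta^T\mathcal H\eta}\gtrsim\frac{e^4}{e^2+\nu e}=e\delta.$$
If $\nu\le\sqrt e$, this implies $\Delta\gtrsim e^{5/2}\gtrsim\sqrt e\|d\|^2$. Otherwise $\Delta\ge\nu\|Dd\|^2\gtrsim\sqrt e\|d\|^2$. Using also $\|Hd\|^2\le\Delta$, we obtain
$$\Psi(w+\alpha d)=\tfrac12\|\Phi+\alpha Hd\|^2+O(\alpha^2e\|d\|^2)\le\Psi(w)-\big(\tfrac12-O(\sqrt e)\big)\alpha\Delta.$$
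Since $\beta<1/2$, (1.2) follows. ∎

## 3 Local convergence

Put $c_{\min}=\min_{i\in N}c_i^*$ and $f_k=\|\Phi(w^k)\|$. We first treat the parameters for which the unit step stays in the interior, namely
$$q<\tfrac23,\qquad\text{or}\qquad q=\tfrac23\ \text{ and }\ 2\mu c_{\min}>1. \tag{3.1}$$

**Theorem 3.1** *Assume A1–A2 and (3.1), and let $w^0$ with $z^0>0$ be sufficiently close to $w^*$. Then $w^{k+1}=w^k+d^k$ for all $k$, the sequence converges to a KKT point $w^\infty\in Z$, and*
$$\|w^k-w^\infty\|\asymp e_k\asymp f_k,\qquad e_{k+1}\lesssim\nu_k. \tag{3.2}$$

**Proof** By (2.5), $\nu\ge(1-O(\sqrt e))\mu z_i^{3q}$ for $i\in N$. Hence (3.1) and (2.8) give $\hat z_N>0$ in a small ball around $w^*$. There also $\hat z_A>0$, so by Lemma 2.4 the unit step is taken. While $w^j$ lies in this ball, Lemma 2.4 and (2.9) give
$$f_j-f_{j+1}\ge\frac{\Psi(w^j)-\Psi(w^{j+1})}{f_j}\gtrsim\delta_j,\qquad r_{j+1}\le\tfrac12r_j+C\delta_j. \tag{3.3}$$
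If $w^k,\dots,w^l$ lie in the ball, (2.7) therefore yields
$$\sum_{j=k}^l\|d^j\|\lesssim r_k+\sum_{j=k}^l\delta_j\lesssim e_k.$$
Taking $k=0$, we see by induction that the sequence stays in the ball when $w^0$ is close enough to $w^*$. It converges, and $\|w^k-w^\infty\|\lesssim e_k$. Since $e_k^2\le\delta_k\to0$, the limit lies in $Z$. The rest of (3.2) follows from (2.4), (2.9) and $e_k^2\lesssim\nu_k$. ∎

The next lemma shows that the inactive multipliers forget their initial values and become asymptotically equal.

**Lemma 3.1** *In Theorem 3.1 let $q<2/3$, and put $t_k=\sum_{j<k}1/\nu_j$. Then $z_i^k\sim1/t_k$ for every $i\in N$.*

**Proof** Let $\vartheta=\max\{0,1-2q,3q-1\}<1$. By (2.6) and (3.3),
$$e_k+\frac{e_k^2}{\nu_k}=\delta_k\Big(2+\frac{\nu_k}{e_k}+\frac{e_k}{\nu_k}\Big)\lesssim(f_k-f_{k+1})f_k^{-\vartheta}\le\int_{f_{k+1}}^{f_k}s^{-\vartheta}\,ds.$$
The left-hand side is therefore summable. By (2.8) and (2.1),
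$$\frac1{z_i^{k+1}}=(1+\epsilon_k)\Big(\frac1{z_i^k}+\frac1{\nu_k}\Big),\qquad \epsilon_k=O\Big(e_k+\frac{e_k^2}{\nu_k}\Big).$$
The products $\Pi_k=\prod_{j<k}(1+\epsilon_j)$ have a finite positive limit, and
$$\frac1{\Pi_kz_i^k}=\frac1{z_i^0}+\sum_{j<k}\frac1{\Pi_j\nu_j}.$$
Since $t_k\to\infty$, the assertion follows. ∎

Up to the first threshold, the asymptotic constants depend on the problem only through the number of inactive constraints.

**Theorem 3.2** *Consider any sequence in Theorem 3.1. If $q<1/3$, then*
$$f_k\sim\sqrt{|N|}\left(\frac{\mu|N|^q}{(1-3q)\,k}\right)^{1/(1-3q)}.$$
*If $q=1/3$, then*
$$\frac{f_{k+1}}{f_k}\to\frac{\mu|N|^{1/3}}{1+\mu|N|^{1/3}}.$$

**Proof** Here $\nu_k\gtrsim e_k$, so (2.8) gives $\|v^{k+1}\|\asymp\|v^k\|$. By (2.9) and (2.4),
$$r_{k+1}\lesssim(\nu_k+r_k)r_k+\|v^k\|^2.$$
Since $\nu_k+r_k\to0$, the ratio $r_k/\|v^k\|^2$ is bounded. Lemma 3.1 and (2.5) now give $f_k\sim\sqrt{|N|}/t_k$ and $\sigma_k^2\sim|N|t_k^{-3}$. Thus
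$$t_{k+1}-t_k=\frac1{\nu_k}\sim\frac{t_k^{3q}}{\mu|N|^q}.$$
For $q=1/3$ this is the assertion. For $q<1/3$ it gives $t_{k+1}/t_k\to1$, and hence $t_{k+1}^{1-3q}-t_k^{1-3q}\to(1-3q)/(\mu|N|^q)$. Summation completes the proof. ∎

We turn to fast convergence. The R-order of the sequence is $\liminf_k|\log e_k|^{1/k}$. If $w^*$ is BD-regular, define
$$\xi(\zeta)=(-K_*^{-1}B(w^*)\zeta,\ \zeta),\qquad \xi^*=\xi((1,\dots,1)),$$
so that $G'(w^*)\xi(\zeta)=0$.

**Theorem 3.3** *In Theorem 3.1 let $q>1/3$, and put $\kappa=\min\{3q,2\sqrt q\}$. Then the convergence is Q-superlinear, with R-order at least $\kappa$. If $q<2/3$, the following also hold for every such sequence.*

1. *$z_i^{k+1}\sim\nu_k$ for $i\in N$, and the R-order is at most $3q$.*
2. *If $w^*$ is BD-regular and $G''(w^*)[\xi^*,\xi^*]\ne0$, the R-order equals $\kappa$.*
3. *If $w^*$ is BD-regular and $F,h,c$ are affine, then $e_{k+1}\asymp e_k^{3q}$.*

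**Proof** By (2.6), (2.9), (3.2) and $\nu_ke_k\le\nu_k^2+e_k^2$, we have $\sigma_{k+1}\lesssim e_k^2+\nu_k^{3/2}$. Hence
$$\nu_{k+1}\lesssim e_k^{4q}+\nu_k^{3q},\qquad e_{k+1}\lesssim\nu_k. \tag{3.4}$$
Put $V_k=\max\{\nu_k,e_k^\kappa\}$, which tends to zero. Since $4q/\kappa\ge\kappa$ and $3q\ge\kappa$, (3.4) gives $V_{k+1}\lesssim V_k^\kappa$. As $\kappa>1$, the R-order is at least $\kappa$. If $q=2/3$, Q-superlinear convergence follows from $e_{k+1}\lesssim\nu_k\lesssim e_k^{4/3}$.

Now let $q<2/3$. From $e_k^{3q}\lesssim\nu_k$ and (3.4) we get
$$e_k^2=o(\nu_k),\qquad \nu_{k+1}\lesssim\nu_k^{4/3}+\nu_k^{3q}=o(\nu_k).$$
So $t_{k+1}\sim1/\nu_k$, and Lemma 3.1 gives $z_i^{k+1}\sim\nu_k$. With (3.2), this shows $e_{k+1}\asymp\nu_k$, and the convergence is Q-superlinear. Also $e_{k+1}\gtrsim e_k^{3q}$, which proves assertion 1.

In assertions 2 and 3 we have $Q=I$. By (2.9), $G(w^{k+1})=o(\nu_k)$. Together with assertion 1, this gives $w^{k+1}-w^*=\nu_k(\xi^*+o(1))$, and so $d^k=-\nu_{k-1}(\xi^*+o(1))$. By (2.7), $\rho_G^k=O(\nu_ke_k)=o(\nu_{k-1}^2)$. Taylor's formula yields
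$$G(w^{k+1})=\tfrac12\nu_{k-1}^2\big(G''(w^*)[\xi^*,\xi^*]+o(1)\big).$$
Under the hypothesis of assertion 2, it follows that $\nu_{k+1}\gtrsim r_{k+1}^{2q}\gtrsim\nu_{k-1}^{4q}$. The R-order is thus at most $2\sqrt q$, and hence equals $\kappa$.

If the data are affine, the linearizations of $L$, $h$ and $c$ are exact. For $i\in A$ we have $|\varphi_i|\asymp|c_i|$, $a_i\to-1$ and $b_i=O(c_i^2)=O(r^2)$. So $\rho_i=a_i\hat c_i+b_i\hat z_i$ implies $|\varphi(\hat c_i,\hat z_i)|\lesssim|\rho_i|+r^2$. Consequently
$$r_{k+1}\lesssim\nu_ke_k+r_k^2\lesssim\nu_ke_k+\nu_k^{1/q}=o(\nu_k^{3/2}).$$
By (2.6), $\nu_{k+1}\asymp\nu_k^{3q}$, which proves assertion 3. ∎

Above the second threshold the unit step can leave the feasible region. The following stable manifold argument, of Lyapunov–Perron type, produces sequences for which this happens at every iteration. It uses neither strict complementarity nor A2.

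**Lemma 3.2** *Let $\xi\ne0$, $1<\gamma<\gamma'$ and $U_s=\{w:\|w-w^*-s\xi\|\le s^\gamma\}$. Suppose that, for all small $s>0$, the following hold on $U_s$:*

- *$z>0$, $\sigma>0$ and $R(w):=w+d(w)-w^*=O(s^{\gamma'})$;*
- *$z+d_z$ has a negative component, $z+\tau d_z>0$, and (1.2) holds for $\alpha=\tau$.*

*Then for every small $s$ there is $w^0\in U_s$ for which $\alpha_k=\tau$ for all $k$ and $\|w^k-w^*\|\sim(1-\tau)^ks\|\xi\|$.*

**Proof** Put $\lambda=1-\tau$ and $s_k=\lambda^ks$. The set $\prod_{k\ge0}U_{s_k}$ is convex, and compact in the product topology. Map a sequence $(w^k)$ in it to the sequence
$$w^*+s_k\xi-\tau\sum_{l\ge k}\lambda^{k-1-l}R(w^l),\qquad k\ge0.$$
Each series converges uniformly and is $O(s_k^{\gamma'})$. For small $s$ this is therefore a continuous map of the product into itself. By the Schauder–Tychonoff theorem it has a fixed point. That point satisfies $w^{k+1}-w^*=\lambda(w^k-w^*)+\tau R(w^k)$, that is, $w^{k+1}=w^k+\tau d(w^k)$. By hypothesis this is the step taken by the algorithm. ∎

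**Theorem 3.4** *Assume A1, and let $w^*$ be BD-regular. Let $2/3<q\le1$, or let $q=2/3$ and $2\mu c_{\min}<1$.*

1. *Every sequence started sufficiently close to $w^*$ converges to $w^*$, with $\alpha_k\in\{1,\tau\}$ and $e_{k+1}/e_k=1-\alpha_k+o(1)$.*
2. *Every neighbourhood of $w^*$ contains a starting point for which $\alpha_k=\tau$ for all $k$, so that $e_{k+1}/e_k\to1-\tau$.*

**Proof** By (2.8), $\hat z_i\ge-Cz_i^2$ for $i\in N$. Hence $z+\tau d_z>0$ near $w^*$, and Lemma 2.4 gives $\alpha_k\in\{1,\tau\}$. By (2.9) and (2.6),
$$w+\alpha d-w^*=(1-\alpha)(w-w^*)+O(e^{4/3}),\qquad 0<\alpha\le1.$$
The step length actually used is at least $\min\{\tau,\theta_l\}$, so the errors contract. Then $d^k\to0$, and the factors $\theta_k$, where used, tend to 1. This proves assertion 1.

Choose $j\in N$ with $c_j^*=c_{\min}$. If $q>2/3$, take any $\zeta>0$. If $q=2/3$, take $\zeta>0$ so close to the $j$th unit vector that
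$$\mu\Big(\sum_{i\in N}\zeta_i^3\Big)^{2/3}<\frac{\zeta_j^2}{2c_j^*}.$$
Let $\xi=\xi(\zeta)$ and $\gamma=7/4$. On $U_s$ we have $r=O(s^{7/4})$, so (2.5) gives $\nu\sim\mu s^{3q}(\sum_i\zeta_i^3)^q$. Then (2.8) gives $\hat z_j<0$, and (2.9) gives $R=O(s^2)$. Lemma 3.2 applies with $\gamma'=2$. ∎

Theorems 3.2–3.4 give the following characterization.

**Corollary 3.1** *Assume A1, let $w^*$ be BD-regular, and exclude the case $q=2/3$, $2\mu c_{\min}=1$. Algorithm 1.1 converges superlinearly from all sufficiently close starting points with $z^0>0$ if and only if*
$$\tfrac13<q<\tfrac23,\qquad\text{or}\qquad q=\tfrac23\ \text{ and }\ 2\mu c_{\min}>1.$$

The excluded equality case is not decided here.

## 4 Examples

In all three examples $n=1$, $p=0$, $F$ is strongly monotone and $w^*=0$.

**Example 4.1 (the order $\kappa$ is attained)** Let $F(x)=x+\exp(x)-1$ and $c(x)=1+x$. Then $G=F(x)-z$, $K_*=2$, $\xi^*=(1/2,1)$ and $G''(0)[\xi^*,\xi^*]=1/4$. By Theorem 3.3, for $1/3<q<2/3$ every sequence started near $w^*$ has R-order exactly $\min\{3q,2\sqrt q\}$, which is less than $1+q$.

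Theorem 3.4 does not say that slow starting points form a large set. The next example shows that Q-superlinear convergence can nevertheless fail almost everywhere as soon as $q>2/3$.

**Example 4.2** *Let $F(x)=x$, $c(x)\equiv1$ and $2/3<q\le1$. For almost every starting point near $w^*$ we have $\alpha_k=\tau$ infinitely often, and hence $\limsup_ke_{k+1}/e_k=1-\tau$.*

**Proof** Write $\Sigma=\sigma^2=x^2+\chi(z)$, where $\chi(z)=zb^2\varphi(1,z)^2\sim z^3$, and put $S_\alpha(w)=w+\alpha d(w)$. By (1.1) and (2.13), $S_1$ is given by
$$\hat x=\frac{\nu x}{1+\nu},\qquad \hat z=\psi(z,\nu)=\frac{z(\nu-ab)}{\nu+b^2z},\qquad \nu=\mu\Sigma^q.$$
Here $a,b$ are analytic in $z$, with $ab\sim z^2/2$. Let $Y$ be the Borel set of points whose whole orbit under $S_1$ lies in $\{z>0,\ \|w\|<\epsilon\}$. We show that $Y$ is a null set for small $\epsilon$. All limits below are uniform on $Y$ as $\epsilon\to0$.

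On $Y$, $\hat z>0$ gives $z^2\lesssim\nu$. So $\chi(z)\lesssim\nu^{3/2}=o(\Sigma)$ and $x^2\sim\Sigma$. The same holds at the image point, whence
$$\hat\Sigma\sim\nu^2\Sigma,\qquad \hat z\lesssim\nu^{q+1/2}=o(\nu).$$
Thus one of the factors $z/(\nu+b^2z)$ and $1-ab/\nu$ is $o(1)$. That is, either $z=o(\nu)$ or $z^2\sim2\nu$. Now
$$\psi_z=\frac{(\nu-2bb'z^2)(\nu-ab)}{(\nu+b^2z)^2}-\frac{z(ab)'}{\nu+b^2z},\qquad \psi_\nu=\frac{z(b^2z+ab)}{(\nu+b^2z)^2}=O(1).$$
In the first case $\psi_z\sim1$, and in the second $\psi_z\sim-z$. In both cases $|\psi_z|\gtrsim\sqrt\nu$.

By symmetry we may restrict $Y$ to $x>0$ and use the coordinates $(\Sigma,z)$. Put $X=\hat x^2=(\Sigma-\chi(z))\nu^2/(1+\nu)^2$. Since $\hat\Sigma=X+\chi(\hat z)$, the Jacobian determinant of $S_1$ is
$$X_\Sigma\psi_z-X_z\psi_\nu\,q\nu/\Sigma.$$
The first term has modulus $\gtrsim\nu^{5/2}$, and the second is $O(\nu^4/\Sigma)=o(\nu^{5/2})$.

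The measure $d\pi=\Sigma^{-4/3}d\Sigma\,dz$ is finite on $Y$, because $z\lesssim\Sigma^{q/2}$ and $q>2/3$. Relative to $\pi$, the Jacobian $J$ of $S_1$ satisfies $J\gtrsim\nu^{5/2-8/3}=\nu^{-1/6}$ on $Y$.

The map $S_1$ is definable in the real exponential field, which is o-minimal [13]. Hence its fibres have at most $n_0$ connected components, for some $n_0$ independent of $\epsilon$. Points of $Y$ are isolated in their fibres, and $S_1(Y)\subset Y$. The area formula therefore gives
$$\int_YJ\,d\pi\le n_0\,\pi(Y).$$
For small $\epsilon$ we have $J\ge2n_0$ on $Y$, so $\pi(Y)=0$.

Finally, $S_1$ and $S_\tau$ are analytic on $\{z>0\}$. On the line $x=0$ their Jacobian matrices are triangular, with first diagonal entry $1-\alpha/(1+\nu)>0$. Their second components on this line are $\sim-z^2/2$ and $\sim(1-\tau)z$, and so are not constant. Hence neither determinant vanishes identically, and preimages of null sets are null.

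The set $\{\hat z=0\}$ is also null. By Theorem 3.4, a sequence with only finitely many steps $\alpha_k=\tau$ reaches $Y\cup\{\hat z=0\}$ through a finite composition of $S_1$ and $S_\tau$. Its starting point thus lies in a countable union of null sets. ∎

The last example shows that strict complementarity cannot be removed from Theorem 3.3, even for a strongly convex quadratic program with linearly independent active gradients.

**Example 4.3** *Let $F(x)=x$, $c(x)=(x,\,1-x,\,1+2x)$ and $1/2<q<2/3$. There are starting points arbitrarily close to $w^*$ from which the convergence is linear with ratio $1-\tau$.*

**Proof** We apply Lemma 3.2 with $\xi=(0,1,3,1)$, $\gamma=3/2$ and $\gamma'=3q$. On $U_s$, both $L$ and $\varphi_1$ are $O(s^{3/2})$, while $\varphi_2\sim-3s$ and $\varphi_3\sim-s$. Hence $\sigma\asymp s^{3/2}$ and $\nu\asymp s^{3q}$. Moreover $\Phi=Hw+O(s^2)$, $\nu D^2\to0$, and $H$ tends to the nonsingular matrix
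$$H_0=\begin{pmatrix}1&-1&1&-2\\-1&0&0&0\\0&0&-1&0\\0&0&0&-1\end{pmatrix}.$$
Equation (1.1) becomes $(H^TH+\nu D^2)(w+d)=\nu(x,1,1,1)^T+O(s^2)$. Since $H_0^TH_0(1,6,2,-1)^T=(0,1,1,1)^T$ and $s^2=o(\nu)$, we obtain
$$w+d=\nu\big((1,6,2,-1)^T+o(1)\big).$$
So $R=O(s^{3q})$, the unit step is infeasible, and the step $\tau$ is strictly feasible. Finally, $\Psi(w+\tau d)\sim(1-\tau)^2\Psi(w)$ and $g^Td\sim-2\Psi(w)$. As $(1-\tau)^2<1-2\beta\tau$, condition (1.2) holds for $\alpha=\tau$. ∎
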